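# A Square-Root Threshold for Batch-Balanced Neighbor Graphs on Manifolds, and Its Removal via Batch-Dependent Scales

Claude

*Autonomous unpublished manuscript*

## Abstract

Many batch-correction methods join each cell to its $k$ nearest neighbors in every batch. We study when this graph has the spectrum it would have without batch effects. Our model is noiseless: each batch is a smooth deformation, of size $\tau$, of a closed $m$-dimensional manifold, and has $n$ cells drawn from its own density. Let $\log n\ll k\ll n$ and $h\asymp(k/n)^{1/m}$.

(i) If $\tau^2/h$ has a finite limit, the graph Laplacian converges to the batch-free operator plus an explicit artifact. The artifact vanishes when $\tau\ll\sqrt h$. At $\tau=\sqrt h$, suitable batch effects in additional coordinates produce any prescribed anisotropic diffusion.

(ii) For $m\ge2$, at least three batches, ambient dimension above $2m$ and generic deformations, the spectral gap has order $h^2+\tau^4$ for all small $\tau$. A fixed, arbitrarily small batch effect therefore turns the graph into an expander.

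(iii) Batch-dependent local scales remove the threshold. If $m$ is known and $\tau\to0$ at any rate, a reweighting of the same sparse graph converges to the Laplace–Beltrami operator, whatever the batch compositions. So does a renormalized BALANS kernel, provided the batches are separated.

## 1 Introduction

Large profiling studies, in Cell Painting as in single-cell sequencing, pool measurements from many laboratories and instruments [1]. Each source moves the profiles in its own way, so the closest neighbors of a cell tend to lie in its own batch. A common remedy is to search each batch separately. This idea underlies mutual nearest neighbors [2] and the batch-balanced graph of BBKNN [3]. It also underlies BALANS, by Ravi, Vadvalkar, Pandey and Shomorony [4], which uses the distance to the $k$-th neighbor in each batch as a Gaussian bandwidth.

**Is the resulting graph batch-free?** The analysis in [4] assumes that the batch-aware affinity matrix consists of biological blocks plus noise, and studies how to subsample it. It leaves open whether per-batch neighbor search removes a batch effect in the first place. We address this for continuous cell states, modeled as noiseless samples from smooth deformations of a closed manifold. Two lengths matter: the size $\tau$ of the deformations and the radius $h$ of a $k$-neighborhood.

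**Round trips do not close:** Move from a cell to the nearest point of another batch, and then to the nearest point of the original batch. The first-order displacements cancel. A drift of order $\tau^2$ remains, directed toward the region where the two batches are closest. An ordinary neighbor graph splits into its batches once $\tau\gg h$, if the batches are separated. The batch-balanced graph tolerates all $\tau\ll\sqrt h$. At $\tau\asymp\sqrt h$ the drift is as long as an edge, and it enters the limiting operator (Theorem 2.4).

**More data can make matters worse:** Different pairs of batches drift in different directions. For generic effects, with at least three batches, $m\ge2$ and ambient dimension above $2m$, these drifts mix the manifold at every scale. For fixed small $\tau$ the graph is then an expander, and any two cells are $O(\log n)$ edges apart (Theorem 2.5). Four slightly translated copies of a sphere, in general position, already have this property.

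**Comparison of BBKNN and BALANS:** The cross-batch bandwidth of BALANS has order $\tau+h$ for separated batches, and so always dominates the drift. As $\tau\to0$, its limit is isotropic, and after renormalization it is exactly the Laplace–Beltrami operator (Theorem 2.6). This gives a precise sense in which the batch-dependent scale of [4] improves on a fixed neighbor count. The same scales also repair the sparse graph without adding edges (Theorem 3.1).

**Related Works:** Spectral convergence of neighbor graphs is well understood for a single batch [5–10]. Recent theory for data integration studies operators designed for that purpose [11, 12]. We know of no earlier continuum limit for batch-balanced graphs or batch-dependent scales. Appendix B credits the methods we build on.

## 2 Key Concepts

**Assumption 2.1 (Deformed-manifold batches).** Let $M\subset\mathbb R^d$ be a compact, connected, smooth $m$-manifold without boundary. Each of $B\ge2$ batches has a smooth map $u_b:M\to\mathbb R^d$ and a smooth positive probability density $\rho_b$. Batch $b$ contains $n$ cells, whose latent states $z_i$ are drawn independently from $\rho_b$. We observe the batch label $b_i$ and the profile
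$$x_i=z_i+\tau u_{b_i}(z_i).$$
The objects $M,u_b,\rho_b$ are fixed. The parameters $\tau\ge0$ and $k$ may depend on $n$, with $k/\log n\to\infty$ and $k/n\to0$.

This assumption holds throughout. Put $\rho=\sum_b\rho_b$ and $h=(k/(n\omega_m))^{1/m}$, where $\omega_m$ is the volume of the unit $m$-ball. Let $\nu_b$ be the component of $u_b$ normal to $M$, and set
$$q_{ab}=|\nu_a-\nu_b|^2 .$$
The batches are *separated* if $q_{ab}>0$ everywhere for all $a\ne b$.

### 2.1 Graphs and Their Limits

Let $N_b(i)$ be the $k$ cells of batch $b$ nearest to $x_i$, counting $i$ itself when $b=b_i$. Let $\sigma_{ib}$ be the distance to the farthest of them. Given edge weights $w_{ij}\ge0$ and masses $\mu_i>0$, let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of
$$\mathcal E(f)=\frac1n\sum_{i,j}w_{ij}(f_i-f_j)^2\quad\text{relative to}\quad\frac1n\sum_i\mu_if_i^2 .$$
The *batch-balanced graph* has $\mu_i=1$ and $w_{ij}=k^{-1}\mathbf 1\{j\in N_{b_j}(i)\}$. The *BALANS affinity* is $A_{ij}=\exp(-|x_i-x_j|^2/\sigma_{ib_j}^2)$.

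**Definition 2.2 (Convergence).** Let $Q$ be a quadratic form on $H^1(M)$ and $p$ a positive function. The graphs *converge to* $(Q,p)$ if, almost surely, the following hold for every $j$.

- $\lambda_j$ tends to the $j$-th eigenvalue of $Q$ relative to $\int pf^2$.
- Every subsequence has a further one along which the normalized $j$-th eigenvector satisfies $\frac1n\sum_i|f_i-f(z_i)|^2\to0$, for a $j$-th eigenfunction $f$.

The same $f$ serves all batches, so convergence includes alignment of the batches.

### 2.2 Round-Trip Drift

Define tangent vector fields $X_{ab}$ by
$$\langle X_{ab},e\rangle=\langle\nu_a-\nu_b,\partial_e\nu_b\rangle\qquad(e\in T_zM).$$
Passing from batch $a$ to the nearest point of batch $b$ causes a displacement $\tau^2X_{ab}+O(\tau^3)$ along $M$ (Lemma A.1). For a round trip,
$$X_{ab}+X_{ba}=-\tfrac12\nabla q_{ab}.\tag{1}$$
Part of the drift can be absorbed by shifting each batch separately. What remains is measured by the quadratic form
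$$H_z(\xi)=\min_{\phi\in\mathbb R^B}\sum_{a,b}\rho_a(z)\big(\langle X_{ab}(z),\xi\rangle+\phi_b-\phi_a\big)^2 .$$
By (1), $H(\xi)\ge\frac18\min(\rho_a,\rho_b)\langle\nabla q_{ab},\xi\rangle^2$. Thus $H\not\equiv0$ as soon as some $q_{ab}$ is nonconstant.

**Definition 2.3 (Nondegenerate effects).** Let $\mathfrak g$ be the Lie algebra generated by the fields $\nabla q_{ab}$. A point $z$ is *full* if members of $\mathfrak g$ realize every 1-jet at $z$, that is, every value and first derivative of a vector field. The batch effects are *nondegenerate* if, for some $a\neq b$, every critical point of $q_{ab}$ is full.

### 2.3 Theoretical Results

**Theorem 2.4 (Continuum Limit).** Suppose $\tau^2/h\to\kappa\in[0,\infty)$. The batch-balanced graph, with weights divided by $h^2$, converges to $(Q_\kappa,\rho)$, where
$$Q_\kappa(f)=\int_M\Big(\frac{\rho\sum_b\rho_b^{-2/m}}{m+2}\,|\nabla f|^2+\kappa^2H(\nabla f)\Big).$$
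The spectrum of $Q_\kappa$ equals the batch-free spectrum, that of $Q_0$, if and only if $\kappa=0$ or $H\equiv0$.

The next result requires no relation between $\tau$ and $h$.

**Theorem 2.5 (Expansion).** Let $m\ge2$.

1. For nondegenerate effects there are positive constants $\tau_0,c,C_j$, independent of $n,k,\tau$, with the following property. Almost surely, for each $j\ge2$, all large $n$ and all $\tau\in[0,\tau_0]$, the batch-balanced graph satisfies
$$c\,(h^2+\tau^4)\le\lambda_j\le C_j\,(h^2+\tau^4).$$
2. If $B\ge3$ and $d>2m$, the nondegenerate effects form an open dense subset of $C^\infty(M,\mathbb R^d)^B$.

Under the hypotheses of part 1, the two theorems give an exact criterion. The numbers $\lambda_j/h^2$ all converge to their batch-free limits **if and only if $\tau=o(\sqrt h)$**.

Now fix $\tau\in(0,\tau_0]$. All degrees have order $k$ by Lemma A.2. Testing $\lambda_2$ on indicators shows that at least $c'\tau^4k|S|$ edges leave any set $S$ of at most half the cells. The diameter is therefore $O(\log n)$. Without batch effects it is at least of order $(n/k)^{1/m}$.

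**Theorem 2.6 (The Batch-Dependent Kernel).** Suppose the batches are separated and $\tau\to0$.

1. Put $\mu_i=(\sigma_{ib_i}/h)^m$. Put $w_{ij}=0$ within batches, and otherwise
$$w_{ij}=\frac{2\mu_i}{(B-1)\,\sigma_{ib_j}^2}\cdot\frac{A_{ij}}{\sum_{l:\,b_l=b_j}A_{il}} .$$
These graphs converge to $(B\int|\nabla f|^2,B)$, that is, to the Laplace–Beltrami operator of $M$.
2. Suppose also that $\tau/h$ has a limit in $[0,\infty]$. With plain row normalization, $\mu_i=1$ and $w_{ij}=A_{ij}/((h^2+\tau^2)\sum_lA_{il})$, the graphs converge to $(\int\alpha|\nabla f|^2,\rho)$ for a positive scalar function $\alpha$.

## 3 The Reweighted Graph

When $\tau\gg h$, a row of the BALANS kernel spreads over order $n\tau^m$ cells. The following procedure uses only the $kB$ neighbors per cell of the batch-balanced graph.

**Algorithm 1 (Scale-weighted batch-balanced graph).** The input is the profiles, the batch labels, $k$ and $m$.

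1. Compute all $N_b(i)$ and $\sigma_{ib}$. Set $\bar\sigma=\max_{i,b}\sigma_{ib}$ and $\mu_i=(\sigma_{ib_i}/h)^m$.
2. For $j\in N_{b_i}(i)$, set $w_{ij}=(m+2)\mu_i/(k\sigma_{ib_i}^2)$.
3. For $j\in N_b(i)$ with $b\ne b_i$, set $w_{ij}=\mu_i/(k\bar\sigma)$. All other weights are zero.

The cross-batch edges are strong enough to align the batches, but too weak for their drift to affect the limit.

**Theorem 3.1 (Sparse Recovery).** If $\tau\to0$ at any rate, the graphs of Algorithm 1 converge to $(B\int|\nabla f|^2,B)$. The batches need not be separated.

## 4 Examples

**Translations.** Let each $u_b$ be a constant vector $\beta_b$, and write $\beta=\beta_a-\beta_b$. Then $q_{ab}=|\beta|^2-|\nabla\langle\beta,z\rangle|^2$. The gradient vanishes where $\langle\beta,z\rangle$ is largest, so $q_{ab}$ is constant exactly when $\langle\beta,z\rangle$ is constant on $M$. In that case $\nu_a-\nu_b=\beta$ and $\langle X_{ab},e\rangle=\partial_e\langle\beta,\beta_b\rangle=0$. Hence $H\equiv0$ if and only if all the differences are orthogonal to the affine span of $M$. This is the orthogonality assumption of [2].

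**An explicit expander.** Translate the unit sphere $S^m\subset\mathbb R^{m+1}$, with $m\ge2$, by $m+2$ affinely independent vectors. Here $q_{ab}=\langle\beta,z\rangle^2$, and $\frac12\nabla q_{ab}$ generates the flow $z\mapsto e^{tS}z/|e^{tS}z|$ with $S=\beta\beta^\top$. By polarization these matrices span the symmetric matrices, which generate $\mathfrak{gl}_{m+1}$. In a projective chart around any point, this algebra contains all affine vector fields. Every point is therefore full, and part 1 of Theorem 2.5 applies.

**Orthogonal effects of varying size.** Orthogonality gives no protection when the size of the effect depends on the cell state.

**Corollary 4.1.** Let $D$ be any smooth field of positive definite quadratic forms on $TM$. There are a number $B$ and batch effects, valued in $B$ additional coordinates, with the following property. For uniform densities and $\tau=\sqrt h$, the limit in Theorem 2.4 is $Q_1(f)=\Lambda\int D(\nabla f)$ for some $\Lambda>0$.

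*Proof.* Take $u_b=\sqrt{2\psi_b}\,e_b$, where the $e_b$ are the new coordinate vectors and $\psi_b>0$. Then $X_{ab}=-\nabla\psi_b$ for $a\ne b$. Hence $H(\xi)=\mathcal N(d\psi(\xi))$, where
$$\mathcal N(v)=\operatorname{vol}(M)^{-1}\min_\phi\sum_{a\ne b}(\phi_b-\phi_a-v_b)^2 .$$
For $B\ge3$, the equation $\mathcal N(v)=0$ forces $\phi$ to be constant and $v=0$. So $\mathcal N$ is a squared Euclidean norm.

By Nash's theorem [20], for $B$ large in terms of $m$, every smooth metric on $M$ has the form $\mathcal N(d\psi)$. The coefficient of $|\nabla f|^2$ in $Q_1$ is a constant $s$. Apply Nash's theorem to $\Lambda D-s|\cdot|^2$ with $\Lambda$ large, and add constants to make each $\psi_b$ positive. ∎

These batches are separated. On the same data, Theorems 2.6(1) and 3.1 recover the true geometry.

**Mutual nearest neighbors.** Let $\tau>0$ be small, and let cell $i$ of batch $a$ have a mutual neighbor in batch $b$. By Lemma A.2, its round trip ends within $O(h)$ of its start. By (1), $|\nabla q_{ab}(z_i)|=O(h/\tau^2+\tau)$. When $\sqrt h\ll\tau\ll1$, all mutual pairs therefore collapse onto the critical set of $q_{ab}$.

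## 5 Concluding Remarks

In this model, batch balancing raises the tolerable batch effect from $h$ to $\sqrt h$, and for nondegenerate effects with $m\ge2$ it goes no further. Batch-dependent scales allow every vanishing effect.

The results concern small smooth deformations without measurement noise. They do not cover large effects. In particular, a large constant orthogonal shift leaves the batch-balanced graph unchanged, whereas it widens the BALANS kernel. We have not analyzed the edge reweighting and trimming in the BBKNN software, or the sparsification and row sampling in BALANS. For $\tau^2\gg h$ we determine the order of the batch-balanced eigenvalues, but not their limits.

## Appendix A: Proof of Theorems

Constants $c,C$ do not depend on $n,k,\tau$. Norms of functions are in $L^2(M)$, and $\operatorname{dist}$ is geodesic distance.

### A.1 Geometry and Sampling

For small $\tau$, sending $z$ to the point of $M$ nearest to $z+\tau u_b(z)$ is a diffeomorphism $\Psi_b$. It is smooth in $(\tau,z)$ and is the identity at $\tau=0$. The deformed manifold is therefore the image of $G_b(y)=y+\tau v_b(y)$, where $v_b$ is a normal field that is smooth in $(\tau,y)$ and equals $\nu_b$ at $\tau=0$. Put $y_i=\Psi_{b_i}(z_i)=z_i+O(\tau)$, so that $x_i=G_{b_i}(y_i)$.

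**Lemma A.1.** For small $\tau$, the function $\Phi(y)=|G_a(z)-G_b(y)|^2$ has a unique minimizer $g_{ab}(z)$. The map $g_{ab}$ is a diffeomorphism, smooth in $(\tau,z)$, and
$$g_{ab}=\mathrm{id}+\tau^2X_{ab}+O(\tau^3).$$
Write $\delta_{ab}(z)^2=\min\Phi$ and $r=\operatorname{dist}(y,g_{ab}(z))$. Then
$$\delta_{ab}^2=\tau^2q_{ab}+O(\tau^3),\qquad\Phi(y)-\delta_{ab}^2=(1+O(\tau+r))r^2,\qquad\Phi(y)-\delta_{ab}^2\ge cr^2 .$$

*Proof.* Every minimizer lies within $O(\tau)$ of $z$. The Hessian of $\Phi$ is $2I$ at $\tau=0$, $y=z$, so in general it is $2I+O(\tau+\operatorname{dist}(y,z))$. Since $v_a-v_b$ is normal,
$$\partial_e\Phi(z)=-2\langle\tau(v_a-v_b),\,e+\tau\partial_ev_b\rangle=-2\tau^2\langle X_{ab},e\rangle+O(\tau^3).$$
Local strict convexity and the implicit function theorem give the claims about $g_{ab}$, and substitution gives $\delta_{ab}$. Taylor's formula along a geodesic from $g_{ab}(z)$ gives the expansion of $\Phi$, and with it the lower bound for small $r$. For $r$ bounded away from zero, the lower bound follows from compactness. ∎

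**Lemma A.2.** Let $\eta$ denote any quantity that is uniformly $o(1)+O(\tau)$. Almost surely, the following hold for all large $n$ and all small $\tau$.

1. Each cell $i$ has a region $U_i\subset M$ that lies within $o(h)$ of $y_i$ and has $\rho_{b_i}$-mass $(1+\eta)/n$. The regions of each batch partition $M$.
2. For $i$ in batch $a$, the set $N_b(i)$ lies between the sets of batch-$b$ cells in two balls about $g_{ab}(y_i)$, both of radius $(1+\eta)h\rho_b(y_i)^{-1/m}$. Moreover,
$$\sigma_{ib}^2=\delta_{ab}(y_i)^2+(1+\eta)h^2\rho_b(y_i)^{-2/m}.$$

*Proof.* Choose $\ell=o(h)$ with $n\ell^m/\log n\to\infty$. The Voronoi tiles of a maximal $\ell$-separated set have diameter at most $2\ell$ and volume at least $c\ell^m$. By Chernoff's bound and Borel–Cantelli, eventually every tile $T$ holds $(1+o(1))n\int_T\rho_b$ latent states of batch $b$. Divide $T$ into that many pieces of equal mass, assign one to each state, and apply $\Psi_b$. This proves part 1.

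It follows that a ball of radius $sh$ about $y$ contains $(1+\eta)k\rho_b(y)s^m$ cells of batch $b$, uniformly for $s$ in compact subsets of $(0,\infty)$. Lemma A.1 now gives part 2. ∎

We identify a vector $f$ with the $B$ step functions $f_b$ that equal $f_i$ on $U_i$.

**Lemma A.3.** Let $g$ be a diffeomorphism of $M$ such that $g$ and $g^{-1}$ are 2-Lipschitz. For small $r$ and $f,f'\in L^2$, put
$$E=r^{-m}\iint_{\operatorname{dist}(y,g(z))\le r}|f(z)-f'(y)|^2\,dy\,dz .$$
There is $\bar f\in H^1$ with $\|f'-\bar f\|^2+r^2\|\nabla\bar f\|^2+\|f-f'\circ g\|^2\le CE$.

*Proof.* Replacing $f$ by $f\circ g^{-1}$ reduces the claim to $g=\mathrm{id}$. Let $\chi(y,\cdot)$ be the probability density proportional to $(r/2-\operatorname{dist}(y,\cdot))_+$. Set
$$\bar f(y)=\int\chi(y,z)f(z)\,dz,\qquad E(y)=r^{-m}\int_{B(y,r)}|f(z)-f'(y)|^2dz .$$
We have $\chi\le Cr^{-m}$, $|\nabla_y\chi|\le Cr^{-m-1}$ and $\int\nabla_y\chi\,dz=0$. Cauchy–Schwarz gives $r^2|\nabla\bar f(y)|^2\le CE(y)$. It also gives $|\bar f(z)-f'(y)|^2\le CE(y)$ whenever $\operatorname{dist}(z,y)\le r/2$. Taking $z=y$ and integrating bounds the first two terms.

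For the third, average the inequality $|f(z)-\bar f(z)|^2\le2|f(z)-f'(y)|^2+CE(y)$ over $y\in B(z,r/2)$, and integrate in $z$. This gives $\|f-\bar f\|^2\le CE$. ∎

### A.2 A Convergence Lemma

Let $\tau\to0$ and $\varepsilon\to0$, with $h=O(\varepsilon)$. In this subsection we also allow $B=1$. If $B>1$, we require $\tau^2=O(\varepsilon)$. For $z\in U_i$ and $y\in U_j$, with $b_i=a$ and $b_j=b$, define
$$W_{ab}(z,y)=n\varepsilon^{m+2}w_{ij}\,\rho_a(z)\rho_b(y).$$
By Lemma A.2,
$$\mathcal E(f)=(1+o(1))\,\varepsilon^{-m-2}\sum_{a,b}\iint W_{ab}(z,y)\,|f_a(z)-f_b(y)|^2\,dy\,dz.\tag{2}$$
Consider the following conditions.

- **(a)** $W_{ab}(z,y)\le C\exp(-c\operatorname{dist}(z,y)^2/\varepsilon^2)$.
- **(b)** $W_{ab}(z,y)\ge c$ when $\operatorname{dist}(y,g_{ab}(z))\le c\varepsilon$. This is required for all $a\ne b$, or for $a=b$ if $B=1$.
- **(c)** $W_{ab}(z,\exp_z\varepsilon\xi)\to K_{ab}(z,\xi)$ for almost every $(z,\xi)\in TM$.
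- **(d)** $\mu_i\rho_a(z)\to p_a(z)$ uniformly, where $p_a$ is smooth and positive.

Put $p=\sum_ap_a$ and
$$Q(f;\phi)=\sum_{a,b}\iint K_{ab}(z,\xi)\big(\langle\nabla f,\xi\rangle+\phi_b(z)-\phi_a(z)\big)^2d\xi\,dz,\qquad Q(f)=\min_{\phi\in(L^2)^B}Q(f;\phi).$$
By (a) and (b), a minimizer exists and can be chosen linear in $f$, and $Q(f)\asymp\|\nabla f\|^2$. We assume that $Q$ has smooth coefficients, as it does in each application, so its eigenfunctions are smooth.

**Lemma A.4.** Under (a)–(d), the following hold.

1. For smooth $f$ and $\phi$, the vectors $f_i=f(y_i)+\varepsilon\phi_{b_i}(y_i)$ have energy tending to $Q(f;\phi)$.
2. Any sequence of vectors with bounded norm and energy has a subsequence along which all $f_b$ converge in $L^2$ to one $f\in H^1$, with $Q(f)\le\liminf\mathcal E$.
3. The graphs converge to $(Q,p)$.

*Proof.* **Part 1.** Substitute $y=\exp_z\varepsilon\xi$ in (2). Pairs beyond the injectivity radius are negligible by (a). The quotient $(f_b(y)-f_a(z))/\varepsilon$ is $O(1+|\xi|)$ and tends to $\langle\nabla f,\xi\rangle+\phi_b-\phi_a$. Dominated convergence applies.

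**Part 2.** By (b) and Lemma A.3, there is $\bar f$ with
$$\|\nabla\bar f\|\le C,\qquad\|f_1-\bar f\|\le C\varepsilon,\qquad\|f_a-f_1\circ g_{a1}\|\le C\varepsilon .$$
For $a\ne1$, differentiating in $\tau$ gives $\|\bar f\circ g_{a1}-\bar f\|\le C\tau^2\|\nabla\bar f\|\le C\varepsilon$. Hence $f_a=\bar f+\varepsilon r_a$ with every $r_a$ bounded in $L^2$. Along a subsequence, $\bar f\to f$ weakly in $H^1$ and strongly in $L^2$, and $r_a\to\phi_a$ weLet $\Gamma_t$ be the geodesic flow, and regard $d\bar f$ as a function on $TM$. Then
$$\frac{f_b(\exp_z\varepsilon\xi)-f_a(z)}{\varepsilon}=\int_0^1d\bar f(\Gamma_{s\varepsilon}(z,\xi))\,ds+r_b(\exp_z\varepsilon\xi)-r_a(z).$$
On $\{|\xi|\le R\}$, the maps $\Gamma_{s\varepsilon}$ preserve Liouville measure and tend uniformly to the identity. Testing against continuous functions shows that the right side converges weakly in $L^2$ there, to $\langle\nabla f,\xi\rangle+\phi_b-\phi_a$, where $\phi_a$ is the weak limit of $r_a$. Multiply by the square root of $W_{ab}$ times the Jacobian of $\exp_z$, which converges boundedly almost everywhere to $\sqrt{K_{ab}}$. Weak lower semicontinuity, followed by $R\to\infty$, gives $\liminf\mathcal E\ge Q(f;\phi)\ge Q(f)$.

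**Part 3.** Let $\Lambda_j$ be the eigenvalues of $(Q,p)$. Approximate the first $j$ eigenfunctions and their minimizers $\phi$ by smooth pairs, and extend linearly. Part 1, condition (d) and the min–max principle give $\limsup\lambda_j\le\Lambda_j$.

By part 2 and (d), the first $j$ eigenvectors converge along subsequences to orthonormal functions $f^1,\dots,f^j$. Applying part 2 to their linear combinations gives $\liminf\lambda_j\ge\Lambda_j$. Finally $Q(f^l)\le\Lambda_l$ for each $l$, so by induction $f^l$ is an $l$-th eigenfunction. It is continuous and $U_i$ lies within $o(1)$ of $z_i$, which gives the convergence in Definition 2.2. ∎

### A.3 Proof of Theorem 2.4

Take $\varepsilon=h$. By Lemmas A.1 and A.2, conditions (a)–(d) hold with $p_a=\rho_a$ and
$$K_{ab}(z,\xi)=\rho_a\cdot\frac{\rho_b}{\omega_m}\,\mathbf 1\{|\xi-\kappa X_{ab}|\le\rho_b^{-1/m}\}.$$
The factor after $\rho_a$ is a probability density with mean $\kappa X_{ab}$ and covariance $\rho_b^{-2/m}I/(m+2)$. Splitting each second moment into variance and squared mean, and minimizing over $\phi$ pointwise, gives $Q=Q_\kappa$.

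Suppose $\kappa>0$ and the two spectra agree. Orthonormal eigenfunctions $f^l$ of $Q_\kappa$ satisfy $Q_0(f^l)\le Q_\kappa(f^l)=\Lambda_l$. By induction they are eigenfunctions of $Q_0$ and equality holds. Thus $\int H(\nabla f^l)=0$ for all $l$. Their span is dense in $H^1$, so $H\equiv0$. The converse is immediate. ∎

### A.4 Proof of Theorem 2.5

The main step is a spectral gap for diffeomorphisms near the identity. It must hold for all $L^2$ functions, including those that oscillate at scales far below $\tau^2$.

**Proposition A.5.** Let $m\ge2$. Let $\gamma_l^\tau=\mathrm{id}+\tau^2Y_l+O(\tau^3)$ be finitely many families of diffeomorphisms of $M$, smooth in $(\tau,z)$. Let $\mathfrak g$ be the Lie algebra generated by the $Y_l$, and let $\Omega$ be the open set of points where $\mathfrak g$ realizes all 1-jets. Suppose every trajectory of $Y_1$ meets $\Omega$. Then there is $c>0$ such that, for all small $\tau$ and all $f\in L^2(M)$ of mean zero,
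$$\sum_l\|f\circ\gamma_l^\tau-f\|^2\ge c\,\tau^4\|f\|^2 .$$

*Proof.* Suppose not. Then there are $\tau_N\downarrow0$ and mean-zero functions $f_N$ with
$$\|f_N\|=1,\qquad\|f_N\circ\gamma_l^{\tau_N}-f_N\|=o(\tau_N^2)\quad\text{for all }l.\tag{3}$$
For a given $l$, write $Y=Y_l$ and $V_sf=f\circ\gamma_l^s$.

**Step 1: the weak limit is zero.** Pass to a subsequence with $f_N\to f$ weakly. For smooth $\psi$ we have $V_s^*\psi=\psi+s^2Y^*\psi+O(s^3)$. Hence (3) gives $Yf=0$ in distributions, and so every member of $\mathfrak g$ annihilates $f$.

Thus $f$ is locally constant on $\Omega$. It is also invariant under the flow of $Y_1$, which carries a neighborhood of any given point into $\Omega$. So $f$ is locally constant on the connected manifold $M$. Its mean is zero, so $f=0$.

**Step 2: a measure on directions.** We use the theorem of Gérard and Tartar [18, 19]. If $f_N\to0$ weakly in $L^2(M)$, there are a subsequence and a nonnegative Radon measure $\mathfrak m$ on the cosphere bundle $S^*M$ such that
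$$\langle Pf_N,f_N\rangle\to\int\theta\,d\mathfrak m$$
for every classical pseudodifferential operator $P$ of order zero with principal symbol $\theta$. Taking $P=I$ shows that $\mathfrak m$ has mass one.

For a vector field $Z$ we have $Z^*=-Z-\operatorname{div}Z$. Put
$$\mathcal T_ZP=-(Z^*P+PZ)=[Z,P]+(\operatorname{div}Z)P .$$
By the symbol calculus, this operator has order zero, and its norm is at most $C_P\|Z\|_{C^r}$ for a fixed $r$. Its principal symbol is
$$T_Z\theta=\widehat Z\theta+(\operatorname{div}Z)\theta,\qquad\widehat Z=Z\cdot\partial_z-(DZ^\top\xi)\cdot\partial_\xi .$$
Here functions on $S^*M$ are viewed as homogeneous of degree zero in $\xi$.

On smooth functions, $\partial_sV_s=Z_sV_s$ for vector fields $Z_s=2sY+O(s^2)$, with the error bounded in every $C^r$. Therefore
$$V_\tau^*PV_\tau-P=-\int_0^\tau V_s^*(\mathcal T_{Z_s}P)V_s\,ds .$$
The right side is $O(\tau^2)$ in operator norm. Applying this bound with $\mathcal T_YP$ in place of $P$, and substituting into the integral, gives
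$$V_\tau^*PV_\tau=P-\tau^2\mathcal T_YP+O(\tau^3)$$
in operator norm. By (3), $\langle(V_{\tau_N}^*PV_{\tau_N}-P)f_N,f_N\rangle=o(\tau_N^2)$. Dividing by $\tau_N^2$ yields
$$\int T_Y\theta\,d\mathfrak m=0\qquad\text{for all }\theta\in C^\infty(S^*M).\tag{4}$$
Since $[T_Y,T_Z]=T_{[Y,Z]}$, identity (4) holds for every $Y\in\mathfrak g$.

**Step 3: there is no mass over $\Omega$.** Near any point of $\Omega$, choose a chart and fields $Z_i\in\mathfrak g$ whose 1-jets form a basis throughout the chart. Fix a smooth cutoff $\chi\ge0$ supported there and a unit vector $e\in\mathbb R^m$. There are smooth functions $\psi_i$, supported in the chart, with
$$\sum_i\psi_iZ_i=0,\qquad\sum_i\psi_iDZ_i=\chi\,ee^\top .$$
Take $\theta=\langle\xi,e\rangle^2/|\xi|^2$, using the Euclidean norm of the chart. Then
$$\sum_iT_{Z_i}(\psi_i\theta)=\sum_i\psi_i\widehat Z_i\theta+\theta\operatorname{div}\Big(\sum_i\psi_iZ_i\Big)=-\chi\langle\xi,e\rangle\langle e,\partial_\xi\theta\rangle=-2\chi\,\theta(1-\theta).$$
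By (4), $\int\chi\,\theta(1-\theta)\,d\mathfrak m=0$ for every $e$. Because $m\ge2$, the average of $\theta(1-\theta)$ over $e$ is a positive constant. Hence $\int\chi\,d\mathfrak m=0$, and $\mathfrak m$ vanishes over $\Omega$.

**Step 4: there is no mass anywhere.** Let $\varphi_s$ be the flow of $Y_1$, with Jacobian $J_s>0$. For a smooth function $\chi$ on $M$, the functions $\chi_s=J_s\cdot(\chi\circ\varphi_s)$ satisfy $\partial_s\chi_s=T_{Y_1}\chi_s$. By (4), $\int\chi_s\,d\mathfrak m$ does not depend on $s$.

Taking $\chi\ge0$ supported in $\Omega$ shows that $\mathfrak m$ vanishes over each open set $\varphi_s^{-1}(\Omega)$. These sets cover $M$, which contradicts $\mathfrak m(S^*M)=1$. ∎

**Proof of part 1.** Take $\tau_0$ small. By Lemma A.2, for all $a,b$,
$$\mathcal E(f)\ge c\,h^{-m}\iint_{\operatorname{dist}(y,g_{ab}(z))\le ch}|f_a(z)-f_b(y)|^2\,dy\,dz .$$
Lemma A.3 gives
$$\|f_a-f_b\circ g_{ab}\|^2\le C\mathcal E(f).\tag{5}$$
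It also gives $\bar f$ with $\|f_1-\bar f\|^2+h^2\|\nabla\bar f\|^2\le C\mathcal E(f)$. Let $t$ be the mean of $f_1$. The Poincaré inequality yields $h^2\|f_1-t\|^2\le C\mathcal E(f)$.

Now consider the round trips
$$\gamma_{ab}=g_{1a}^{-1}\circ g_{ba}\circ g_{ab}\circ g_{1a}=\mathrm{id}-\tfrac12\tau^2\nabla q_{ab}+O(\tau^3),$$
where the expansion follows from Lemma A.1 and (1). Four applications of (5) give $\|f_1\circ\gamma_{ab}-f_1\|^2\le C\mathcal E(f)$.

Every gradient trajectory accumulates on the critical set. For the pair in Definition 2.3, that set lies in the open set $\Omega$. Proposition A.5 therefore applies and gives $\tau^4\|f_1-t\|^2\le C\mathcal E(f)$. Combining both estimates with (5),
$$(h^2+\tau^4)\sum_a\|f_a-t\|^2\le C\mathcal E(f).$$
This proves the lower bound for $\lambda_2$, and so for every $\lambda_j$ with $j\ge2$.

For the upper bound, every edge satisfies $\operatorname{dist}(y_i,y_j)\le C(h+\tau^2)$. Apply the min–max principle to the vectors $f(y_i)$, with $f$ in a fixed $j$-dimensional space of smooth functions. ∎

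**Proof of part 2.** For nondegenerate effects, finitely many brackets span all 1-jets on a neighborhood of the compact critical set. Under a small perturbation, they still span on a smaller neighborhood, which still contains the critical set. This proves openness.

For density, note that the normal bundle has rank $d-m>m$. By transversality, we may assume that $\nu_2-\nu_1$ and $\nu_3-\nu_1$ never vanish. Multiplying these two fields by functions close to 1 realizes any small perturbation of $(q_{12},q_{13})$. First make $q_{12}$ a Morse function.

Consider the Euclidean polynomials
$$F_1=\tfrac12\sum_i3^iy_i^2,\qquad F_2=\sum_iy_i+\sum_{i<j}y_iy_j+y_1^3 .$$
The field $\nabla F_2$ is the sum of all $\partial_i$, all $y_j\partial_i$ with $i\ne j$, and $3y_1^2\partial_1$. These are eigenvectors of $[\nabla F_1,\cdot\,]$, with pairwise distinct eigenvalues $-3^i$, $3^j-3^i$ and $3$. Each summand therefore lies in the Lie algebra generated by $\nabla F_1$ and $\nabla F_2$. So do
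$$[\partial_1,y_1^2\partial_1]=2y_1\partial_1,\qquad[y_1\partial_j,y_j\partial_1]=y_1\partial_1-y_j\partial_j .$$
The algebra thus contains all affine fields. Fix $m+m^2$ bracket expressions whose 1-jets at the origin form a basis.

Let $z$ be a critical point of $q_{12}$. Evaluate the same expressions on $(\nabla q_{12},\nabla q_{13})$. The determinant of their 1-jets at $z$ is a polynomial in a finite jet of $(q_{12},q_{13})$.

This polynomial is not identically zero on the subspace $dq_{12}(z)=0$. Indeed, take the functions $s^2F_1(y/s)$ and $s^2F_2(y/s)$ in normal coordinates at $z$. In the coordinates $y/s$, their gradients converge smoothly to $\nabla F_1$ and $\nabla F_2$ as $s\to0$.

An arbitrarily small perturbation near $z$ therefore makes $z$ full and keeps it critical. Do this at each of the finitely many critical points. Since $q_{12}$ is Morse, no new critical points appear. ∎

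### A.5 Proof of Theorem 2.6

Take $\varepsilon=(h^2+\tau^2)^{1/2}$. Suppose that $\tau/\varepsilon\to t_1$ and $h/\varepsilon\to t_2$. This holds by assumption in part 2. In part 1 it suffices to treat such subsequences, because the limit will not depend on them.

By Lemmas A.1 and A.2, for $z\in U_i$ and $b_i=a$ we have, uniformly,
$$\sigma_{ib}^2/\varepsilon^2\to s_{ab}(z)^2:=t_1^2q_{ab}+t_2^2\rho_b^{-2/m}.$$
By separation, this is bounded below when $a\ne b$. In the notation of Lemma A.1,
$$A_{ij}=\exp(-\delta_{ab}^2/\sigma_{ib}^2)\,\exp\big(-(\Phi(y_j)-\delta_{ab}^2)/\sigma_{ib}^2\big).$$
The first factor lies in $[e^{-1},1]$, converges uniformly, and is the same for all $j$ in batch $b$.

The drift is $O(\tau^2)=o(\varepsilon)$. Hence, when $\exp_z\varepsilon\xi\in U_j$, the second factor tends to $\exp(-|\xi|^2/s_{ab}^2)$, uniformly for bounded $\xi$. It also obeys the Gaussian bound in (a). By Lemma A.2, its sum over batch $b$ is
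$$(1+o(1))\,n\varepsilon^m\rho_b\int\exp(-|\xi|^2/s_{ab}^2)\,d\xi .$$

For part 1, conditions (a)–(d) therefore hold with $p_a=1$ and $K_{aa}=0$. For $a\ne b$, the kernel $K_{ab}$ is $2/((B-1)s_{ab}^2)$ times the centered Gaussian density with covariance $s_{ab}^2I/2$. Thus
$$Q(f;\phi)=\frac1{B-1}\sum_{a\ne b}\int\Big(|\nabla f|^2+\frac{2(\phi_b-\phi_a)^2}{s_{ab}^2}\Big),$$
whose minimum is $B\int|\nabla f|^2$.

For part 2, the same calculation covers $a=b$ if $t_2>0$. If $t_2=0$, the within-batch affinities are at most $C\exp(-c\operatorname{dist}(z,y)^2/h^2)$. They then satisfy (a), tend to zero for $\xi\ne0$, and contribute $o(n\varepsilon^m)$ to each row sum. In both cases (a)–(d) hold with $p_a=\rho_a$ and kernels that are radial in $\xi$. So $\phi=0$ is optimal, and
$$\alpha=\frac1m\sum_{a,b}\int K_{ab}\,|\xi|^2\,d\xi>0.\qquad∎$$

### A.6 Proof of Theorem 3.1

Apply Lemma A.4 to each batch alone, with $\varepsilon=h$. We have $p_a=1$. The kernel $K_{aa}$ is $(m+2)\rho_a^{2/m}$ times the uniform density on the centered ball of radius $\rho_a^{-1/m}$. Each batch therefore has limiting form $\int|\nabla f|^2$.

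Note that $\bar\sigma=O(h+\tau)\to0$. Projection onto $M$ is Lipschitz near $M$, so every edge has $|y_i-y_j|\le C\bar\sigma$. For a smooth test function $f(y_i)$, the cross-batch energy is $O(\bar\sigma)$, and the total energy tends to $B\int|\nabla f|^2$.

Conversely, take vectors of bounded norm and energy. Along a subsequence, each $f_a$ converges in $L^2$, and the sum of the Dirichlet integrals of the limits is at most $\liminf\mathcal E$. Lemmas A.2 and A.3, applied to the cross-batch edges, give
$$\|f_a-f_b\circ g_{ab}\|^2\le C\bar\sigma\,\mathcal E(f)\to0 .$$
Since $g_{ab}\to\mathrm{id}$ smoothly, all the limits coincide. The min–max argument in part 3 of Lemma A.4 completes the proof. ∎

## Appendix B: Related Works

### B.1 Continuum Limits of Graphs

Lemmas A.2–A.4 follow the variational approach of [5–7]: transport the samples to the manifold, mollify, and apply the min–max principle. Estimating density from neighbor distances and normalizing it away is standard for one batch [8, 9]. Berry and Sauer [10] realize arbitrary metrics by designing anisotropic kernels. In Corollary 4.1 the graph construction is fixed, and a vanishing batch effect creates the anisotropy. Pointwise, $H$ is a least-squares cycle residual of the kind used in HodgeRank [21].

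### B.2 Expanders from Dynamics

Building expanders from group actions goes back to Margulis [13], and Vigolo [14] treats general measure-expanding actions. Spectral gaps for generators near the identity are known in simple Lie groups under algebraicity assumptions [15]. DeWitt and Dolgopyat [16] use pseudodifferential methods to obtain essential spectral gaps for volume-preserving random diffeomorphisms that expand covectors on average.

Proposition A.5 is closest to that work in spirit. Ruling out an invariant measure on directions is an idea of Furstenberg [17]. The version needed here allows maps that do not preserve volume, and gives the rate $\tau^4$ uniformly as they approach the identity.
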